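\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Sc}{\mathsf{S}}
\newcommand{\1}{\mathsf{1}}
\newcommand{\Op}{O_{\mathsf{P}}}
\newcommand{\op}{o_{\mathsf{P}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}

\title{Monotone Targeting: A Short Proof of Consistency and\\
Asymptotic Normality for the Random Replacement TMLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Susmann and D'Alessandro (2026) evaluate a player against a random replacement, and state that a cross-fitted targeted minimum loss-based estimator (TMLE) of this benchmark is doubly robust and asymptotically normal. We give a short, complete proof, based on the fact that the logistic fluctuation moves all fitted values in the same direction. The proof needs no von Mises expansion, entropy bound or general TMLE theorem. Its only maximal inequality is Doob's. Read literally, the original statement is false. We amend it by fitting the fluctuation on held-out data, bounding the estimated propensity scores away from zero and, for normality only, excluding outcomes determined by the covariates. Three counterexamples show that none of these amendments can be dropped. We obtain both of the original conclusions, with explicit error rates and with a product condition in place of the two $n^{-1/4}$ conditions.
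\end{abstract}

\section{Introduction}
A player's success rate reflects both skill and the difficulty of the attempts faced. To separate the two, \citet{susmann2026} ask how often those same attempts would have succeeded in the hands of a randomly chosen player. They estimate this rate by TMLE \citep{vdl2006} with cross-fitting. Their Theorem~1 states that the estimator is consistent when either nuisance estimate is consistent, and asymptotically normal with the efficient variance when both nuisance errors are $\op(n^{-1/4})$.

The corresponding result for a cross-fitted one-step estimator is elementary: one conditions on the training data and applies the Chebyshev and Cauchy--Schwarz inequalities. TMLE adds two difficulties. A fluctuation fitted on the validation data destroys the independence that cross-fitting provides. Also, the hypotheses concern the initial outcome regression, while the estimator uses the updated one.

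Both difficulties are resolved by noting that the clever covariate is nonnegative, so that the fluctuation path is monotone. A centered sum indexed by a monotone path is an average of ordinary partial sums, and Doob's inequality controls it along the whole path. And since the update has one sign, its absolute size can be read from the score equation. The one-step argument then goes through.

\paragraph{Prior work}
\citet{susmann2026} derive a von Mises expansion and sketch the rest, referring to \citet{zheng2011} and \citet{susmann2025}. The empirical process lemma behind that theory, restated in \citet[Lemma~3.2]{levy2018}, assumes that the fluctuation coefficient converges and uses an entropy integral; see \citet{kim2026} for a recent argument of this type. Preservation of the initial rate is a separate question, which \citet{vdl2017} treats with empirical process bounds. \citet{liu2026} derive the properties of the targeting step from conditions on the initial fits, as we do. They study a different algorithm, defined by a differential equation, with outcome regressions bounded away from zero and one. \citet{qiu2024} reports unstable fluctuations in simulations for the effect on the treated, which is related in spirit to our Section~\ref{sec:degenerate}.

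Several of our ingredients are standard. Identity \eqref{eq:identity} is the usual algebra of augmented inverse probability weighting \citep{robins1994}. For a single function, Lemma~\ref{lem:monotone} is the familiar cross-fitting lemma \citep{chernozhukov2018, kennedy2023}. It is classical that monotone functions are mixtures of indicators and that monotone processes have small entropy \citep{vdvw1996}, and \citet{song2026} combine the latter fact with cross-fitting.

\paragraph{Contributions}
We reduce the theorem to one elementary lemma, one algebraic identity and a sign argument. The entire proof is in Appendices~\ref{app:lemma} and~\ref{app:main}. Theorem~\ref{thm:main} assumes nothing about the size or limit of the fluctuation coefficient, requires no limit for a misspecified nuisance estimate, and allows outcome regressions arbitrarily close to zero and one. It does include the three amendments listed in the abstract, and Section~\ref{sec:cases} shows that the statement fails if any one of them is omitted. Theorem~\ref{thm:any} covers every rule for choosing the coefficient, including the one originally printed, and gives the original conclusions under the premises used in the original sketch.

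\section{Causal Evaluation Metric}
We observe $n$ independent copies of $Z=(X,A,Y)\sim\P$, with covariates $X\in\mathcal X$, player $A\in\{1,\dots,m\}$ and outcome $Y\in\{0,1\}$. Write
\[
\mu_b(x)=\E[Y\mid A=b,X=x],\qquad \pi(b\mid x)=\P(A=b\mid X=x).
\]
Fix a focal player $a$ and a set $\mathcal X'\subset\mathcal X$, and put
\[
B_b=\1(A=b,\ X\in\mathcal X'),\qquad T=B_a,\qquad p=\E[T].
\]
We assume $p>0$. The random replacement parameter is
\[
\psi\equiv\psi_a^{\mathsf{rand}}=\frac1m\sum_{b=1}^m\theta_b,\qquad \theta_b=\E[\mu_b(X)\mid T=1].
\]
Its causal interpretation requires identification assumptions, which play no part in what follows.

\section{Efficiency Theory}
Define
\[
w_b(x)=\1(x\in\mathcal X')\frac{\pi(a\mid x)}{\pi(b\mid x)},\qquad
\phi_b=B_bw_b(X)\{Y-\mu_b(X)\}+T\{\mu_b(X)-\theta_b\}.
\]
The efficient influence function of $\psi$ is
\begin{equation}\label{eq:eif}
\D\equiv\D^{\mathsf{rand}}_{\P}=\frac1{mp}\sum_{b=1}^m\phi_b .
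\end{equation}
Each $\phi_b/p$ has the form known from the effect on the treated \citep{hahn1998}. The proof uses only the formula \eqref{eq:eif}. Its status as the efficient influence function is checked at the end of Appendix~\ref{app:identity}.

For $\mathcal X'=\mathcal X$, this is the function derived in the appendix of \citet{susmann2026}. The display in their main text omits the factor $\1(A=a)$ from the second term. For general $\mathcal X'$, their normalization $\P(A=a)\P(X\in\mathcal X')$ should be the joint probability $p$.

\section{Estimation}
\subsection{Substitution Estimators}
Partition $\{1,\dots,n\}$, independently of the data, into a fixed number of validation folds $\mathcal V_j$, with $|\mathcal V_j|/n$ bounded away from zero. Use the complement $\mathcal T_j$ of each fold to fit $\hat\mu_{b,j}$, with values in $(0,1)$ so that its logit exists, and $\hat\pi_j$, with values in $(0,1]$. Let $\hat w_{b,j}$ be $w_b$ with $\hat\pi_j$ in place of $\pi$.

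For a set of indices $G$, write $\P_G[g]=n^{-1}\sum_{i\in G}g(Z_i)$, and write $\P_n$ when $G$ is the whole sample. Inside these sums we omit the fold index: an observation in $\mathcal V_j$ always uses the estimates with index $j$. Given outcome estimates $\mu^*_{b,j}$, the substitution estimator is
\begin{equation}\label{eq:estimator}
\hat\psi=\frac1m\sum_{b=1}^m\hat\theta_b,\qquad
\hat\theta_b=\frac{\P_n[T\mu^*_b]}{\hat p},\qquad \hat p=\P_n[T].
\end{equation}
We ignore the event $\hat p=0$, whose probability tends to zero.

\subsection{Targeted Minimum Loss-based Estimation}
The TMLE takes $\mu^*_{b,j}$ to be the point $t=\hat\epsilon_{b,j}$ on the path
\[
\hat\mu_{b,j,t}(x)=\expit\{\logit\hat\mu_{b,j}(x)+t\,\hat w_{b,j}(x)\},\qquad t\in[-\infty,\infty],
\]
where $\expit=\logit^{-1}$ and the endpoints are defined as limits. This is the path of \citet{susmann2026}, with their normalizing constants absorbed into $t$.

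We say that targeting is \emph{held out} if the coefficients are fitted by logistic regression on the validation observations, either fold by fold or pooled across folds. Call each fold a \emph{block} in the first case, and the whole sample a block in the second. For each $b$, a block $G$ then has a single coefficient, which solves
\begin{equation}\label{eq:score}
\P_G[B_b\hat w_b(Y-\mu^*_b)]=0.
\end{equation}
A root exists in $[-\infty,\infty]$, because the score is continuous in $t$, nonnegative at $-\infty$ and nonpositive at $+\infty$. Any root may be used. We use two assumptions.

\begin{enumerate}[label=A\arabic*]
\item\label{a:pos} \textbf{Positivity.} For some $\delta>0$, both $\pi(b\mid x)\ge\delta$ and $\hat\pi_j(b\mid x)\ge\delta$ for all $b$, all $j$ and $\P$-almost all $x$.
\item\label{a:noise} \textbf{Nondeterministic outcomes.} For each $b\ne a$, $\P\{X\in\mathcal X',\ 0<\mu_b(X)<1\}>0$.
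\end{enumerate}
The bound on $\pi$ is the original hypothesis. Given that bound, truncating $\hat\pi_j$ from below at $\delta$ ensures the rest of \ref{a:pos} and cannot increase the estimation error.

Let $\|f\|^2=\int f(x)^2\,d\P(x)$, with the sample held fixed. Norms such as $\|\hat\mu-\mu\|$ denote the maximum over players and folds. Under \ref{a:pos}, integrating over $(A,X)$ instead gives an equivalent norm. A \emph{rate} is a deterministic sequence in $[n^{-1/2},1]$. The rate $1$ imposes no condition on a nuisance estimate.

\begin{theorem}[Consistency and asymptotic normality]\label{thm:main}
Assume \ref{a:pos} and held-out targeting. Let $\|\hat\pi-\pi\|=\Op(r_\pi)$ and $\|\hat\mu-\mu\|=\Op(r_\mu)$ for rates $r_\pi$ and $r_\mu$.
\begin{enumerate}[label=(\roman*)]
\item We have $\hat\psi-\psi=\Op(\min\{r_\pi,r_\mu\})$. In particular, $\hat\psi-\psi=\op(1)$ if either nuisance error is $\op(1)$.
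\item If \ref{a:noise} holds and $r_\mu\to0$, then $\hat\psi-\psi=\P_n[\D]+\Op(r_\pi r_\mu)$. In particular, under \ref{a:noise}, if both nuisance errors are $\op(n^{-1/4})$, then
\[
\sqrt n\,(\hat\psi-\psi)\leadsto N\bigl(0,\E[\D(Z)^2]\bigr).
\]
\end{enumerate}
\end{theorem}

The algorithm printed in \citet{susmann2026} fits $\hat\epsilon_{b,j}$ on the training set $\mathcal T_j$. The accompanying sketch takes two things for granted. One is that the updated regression has the rate assumed for the initial one. The other is that the empirical mean of the estimated influence function,
\[
\Sc_n=\frac1{m\hat p}\sum_{b=1}^m\P_n[B_b\hat w_b(Y-\mu^*_b)],
\]
is $\op(n^{-1/2})$. Under these premises, the next result gives both original conclusions for that algorithm too, without \ref{a:noise}.

\begin{theorem}[Arbitrary coefficients]\label{thm:any}
Assume \ref{a:pos}, and let the $\hat\epsilon_{b,j}$ be any functions of the sample. If $\|\hat\pi-\pi\|=\Op(r_\pi)$ and $\|\mu^*-\mu\|=\Op(r_*)$ for rates $r_\pi$ and $r_*$, then
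\[
\hat\psi-\psi=\P_n[\D]-\Sc_n+\Op(r_\pi r_*).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:tmle}.

\section{Case Studies}\label{sec:cases}
Each example below omits one amendment and keeps the other two. None is used in the proofs. Throughout, $m=2$, $a=1$, $X$ is uniform on $\mathcal X'=\mathcal X=[0,1]$, and $A$ is uniform on $\{1,2\}$ and independent of $X$. Thus $w_1=w_2=1$ and $p=1/2$. Estimated propensity scores sum to one, so they are determined by $\hat w_2$.

\subsection{Targeting on the Training Folds}
Let $Y$ be a fair coin independent of $(X,A)$, so that $\psi=1/2$. Take $\hat\pi_j=\pi$. Let $\hat\mu_{b,j}$ equal $1/4$ at the training covariates $\{X_i:i\in\mathcal T_j\}$ and $1/2$ elsewhere. Both nuisance errors are exactly zero in $L_2(\P)$.

A coefficient fitted on $\mathcal T_j$ moves $1/4$ to player $b$'s training success rate, so it converges in probability to $\log3$. The validation covariates almost surely differ from the training covariates, so their fitted values start at $1/2$. Hence $\hat\psi\to\expit(\log3)=3/4$ in probability, and both conclusions fail.

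\subsection{Unbounded Estimated Weights}
Keep the same law and use held-out targeting. Let every $\hat\mu_{b,j}$ be a constant $q_n\in[1/4,3/4]$. Let $\hat w_2=n^2$ on $L=[0,n^{-2/3}]$ and $\hat w_2=1$ elsewhere. Then $\|\hat\pi-\pi\|\le n^{-1/3}$.

With probability tending to one, each block contains on the order of $n^{1/3}$ attempts by player $2$ in $L$, about half of them successful. At $t=1/n$ their fitted values tend to one. They therefore contribute a negative amount of order $n^{4/3}$ to the score in \eqref{eq:score}, while the other observations contribute at most $1$ in absolute value. At $t=-1/n$ the sign is reversed. Thus $|\hat\epsilon_{2,j}|<1/n$ with probability tending to one, and $\hat\theta_2=q_n+\Op(n^{-2/3})$. By \eqref{eq:score}, $\hat\theta_1$ is player $1$'s observed success rate. Therefore
\[
\hat\psi-\psi=\tfrac12(q_n-\tfrac12)+\Op(n^{-1/2}).
\]
Consistency fails for $q_n=1/4$, although $\hat\pi$ is consistent. Normality fails for $q_n=1/2+n^{-1/3}$, although both errors are $o(n^{-1/4})$.

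\subsection{Deterministic Outcomes}\label{sec:degenerate}
Again use held-out targeting. Keep player $1$ as before, with $\hat\mu_1=1/2$, and let player $2$ succeed exactly when $X>1/2$. Put $h=n^{-1/11}$ and choose the estimates as in the first two rows below. The last row gives the updated odds at $t=\log(s/h)$, for fixed $s>0$.
\[
\begin{array}{l|ccc}
 & [0,h^4] & (h^4,1/2] & (1/2,1]\\ \hline
\hat w_2 & 1+h & 1 & 1\\
\text{odds of }\hat\mu_2 & h & h^6 & h^{-3}\\
\text{updated odds} & s+o(1) & sh^5 & sh^{-4}
\end{array}
\]
Assumption \ref{a:pos} holds, and both nuisance errors are $O(h^3)=o(n^{-1/4})$. Since $nh^4\to\infty$, player $2$'s score on a block $G$ at this $t$, divided by $h^4|G|/n$, converges in probability to
\[
\frac1{4s}-\frac{s}{2(1+s)}.
\]
This limit is positive for $s<1$ and negative for $s>1$. The score is monotone in $t$, so $h\exp(\hat\epsilon_{2,j})\to1$, and $\mu^*_{2,j}\to1/2$ on $[0,h^4]$, in probability.

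In \eqref{eq:remainder} below, $\R_1=0$. The first two terms of $\R_2$ are $\Op(n^{-1/2})$ by Lemma~\ref{lem:monotone} with $r=1$, and the third is $-\{1/4+\op(1)\}h^5$. Hence \eqref{eq:expansion} gives
\[
\hat\psi-\psi=-\{1/4+\op(1)\}\,n^{-5/11},
\]
so $\sqrt n(\hat\psi-\psi)\to-\infty$ in probability.

\section{Discussion}
Choosing one monotone parameter on the validation data changes the usual cross-fitting bounds only by a constant. This is why the TMLE can be analyzed like a one-step estimator. The specific form of the logistic link enters only through the last inequality of the proof, \eqref{eq:logistic}. The expansion in Theorem~\ref{thm:main}(ii) gives normality whenever $r_\pi r_\mu=o(n^{-1/2})$. Applied to several focal players, it also gives joint normality.

Our results keep the law, the number of players and the number of folds fixed. The counterexamples concern the theorem and algorithm as printed. We have not examined the software of \citet{susmann2026}, and we draw no conclusion about their data analyses.

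\appendix

\section{Cross-fitting with a monotone parameter}\label{app:lemma}
We use Doob's inequality in the following form: the partial sums $W_1,\dots,W_N$ of independent, centered, square-integrable variables satisfy $\E[\max_kW_k^2]\le4\E[W_N^2]$ \citep[Section~4.4]{durrett2019}.

\begin{lemma}\label{lem:monotone}
Fix a fold $\mathcal V$. Let $f_t(x)$, $t\in[-\infty,\infty]$, be uniformly bounded functions determined by its training data, continuous and nondecreasing in $t$. Let $\xi=\xi(Z)$ be a fixed function with $|\xi|\le K$ and $\E[\xi\mid X]=0$. If $\hat t$ is any function of the whole sample with $\|f_{\hat t}\|=\Op(r)$ for a rate $r$, then
\[
\P_{\mathcal V}[f_{\hat t}^2]=\Op(r^2),\qquad \P_{\mathcal V}[\xi f_{\hat t}]=\Op(rn^{-1/2}).
\]
\end{lemma}

\begin{proof}
The set $I=\{t:\|f_t\|\le Mr\}$ is closed and depends only on the training data. For a large constant $M$, it contains $\hat t$ with probability as close to one as we wish. Condition on the training data, and suppose $I$ is nonempty, with least and greatest points $t_-$ and $t_+$. Put $F=|f_{t_-}|+|f_{t_+}|$. Then $\|F\|\le2Mr$, and monotonicity gives $|f_t|\le F$ for all $t\in I$. Markov's inequality for $\P_{\mathcal V}[F^2]$ proves the first claim.

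Condition also on $X_i$, $i\in\mathcal V$. The $\xi_i=\xi(Z_i)$ are then independent and centered. Write $F_i=F(X_i)$, and draw $U_i$ uniformly on $[-F_i,F_i]$, independently of each other and of the $\xi_i$. For $t\in I$,
\[
f_t(X_i)=\E_U\bigl[2F_i\,\1\{U_i\le f_t(X_i)\}-F_i\bigr].
\]
For fixed $U$, the sets $\{i:U_i\le f_t(X_i)\}$ grow with $t$. They are therefore initial segments of one ordering of $\mathcal V$, which does not depend on the $\xi_i$. Let $W_k$ be the partial sums of $\xi_iF_i$ in this order. Then
\[
\sup_{t\in I}\Bigl|\sum_{i\in\mathcal V}\xi_if_t(X_i)\Bigr|\le3\,\E_U\Bigl[\max_k|W_k|\Bigr].
\]
By Doob's inequality for each fixed $U$, the right side has conditional mean at most $6K(\sum_iF_i^2)^{1/2}$. Averaging over the $X_i$ bounds this by $6K\sqrt n\,\|F\|\le12KMr\sqrt n$. Markov's inequality proves the second claim.
\end{proof}

The lemma applies in particular to a single function, viewed as constant in $t$. As there are finitely many folds, its bounds can be summed over a block or over the whole sample.

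\section{Performance above random replacement}\label{app:main}
\subsection{Semiparametric analysis}\label{app:identity}
Fix a player $b$ and drop that subscript. By \ref{a:pos}, $w$ and $\hat w_j$ lie in $[\delta,1/\delta]$ on $\mathcal X'$, and they vanish elsewhere. Since $(u,v)\mapsto u/v$ is Lipschitz on $[\delta,1]^2$, we have $\|\hat w_j-w\|=\Op(r_\pi)$. The variables
\[
\zeta=B(Y-\mu),\qquad \xi=T-Bw
\]
are bounded and have mean zero given $X$, by the definitions of $\mu$ and $w$. Expanding both sides verifies that
\begin{equation}\label{eq:identity}
T(\mu^*-\theta)+B\hat w(Y-\mu^*)=\phi+\zeta(\hat w-w)+\xi(\mu^*-\mu)-B(\hat w-w)(\mu^*-\mu).
\end{equation}
Define
\begin{equation}\label{eq:remainder}
\R_b=\P_n[\zeta(\hat w-w)]+\P_n[\xi(\mu^*-\mu)]-\P_n[B(\hat w-w)(\mu^*-\mu)].
\end{equation}
Apply $\P_n$ to \eqref{eq:identity}, average over $b$ and divide by $\hat p$. The $\phi$ terms give $(p/\hat p)\P_n[\D]$. Both $p/\hat p-1$ and $\P_n[\D]$ are $\Op(n^{-1/2})$, since $T-p$ and $\D$ are bounded and centered. Hence
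\begin{equation}\label{eq:expansion}
\hat\psi-\psi=\P_n[\D]-\Sc_n+\frac1{m\hat p}\sum_{b=1}^m\R_b+\Op(n^{-1}).
\end{equation}
For $b=a$ we have $\hat w=w$ and $\xi=0$, so $\R_a=0$. It remains to bound $\R_b$ for $b\ne a$.

\paragraph{Remark (not used in the proofs).}
Let $d\P_s=(1+sg)\,d\P$ with $g$ bounded and centered, and let a subscript $s$ denote quantities computed under $\P_s$. Iterated expectation gives
\[
s\,\E[\phi g]=\E_s[\phi]=p_s(\theta_s-\theta)+\E_s[B(w-w_s)(\mu_s-\mu)].
\]
The last term is $O(s^2)$, so $\theta_s$ has derivative $\E[\phi g]/p$ at zero. Thus $\D$ is the efficient influence function of $\psi$ in the nonparametric model.

\subsection{Targeted estimator}\label{app:tmle}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
On each fold, apply Lemma~\ref{lem:monotone} to $\hat w_j-w$, and to $f_t=\hat\mu_{j,t}-\mu$ with $\hat t=\hat\epsilon_j$. The first two terms of \eqref{eq:remainder} are $\Op(r_\pi n^{-1/2})$ and $\Op(r_*n^{-1/2})$. By Cauchy--Schwarz, the third is $\Op(r_\pi r_*)$. As rates are at least $n^{-1/2}$, we have shown for each player separately that
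\begin{equation}\label{eq:product}
\max_j\|\mu_j^*-\mu\|=\Op(r_*)\quad\Longrightarrow\quad\R_b=\Op(r_\pi r_*).
\end{equation}
The result follows from \eqref{eq:expansion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:score}, $\Sc_n=0$.

\emph{Part (i).} The preceding proof always applies with $r_*=1$. It shows that $\R_b=\Op(r_\pi)$, and that the first two terms of \eqref{eq:remainder} are $\Op(n^{-1/2})$. We show that the third term is also $\Op(r_\mu)$.

Fix a block $G$ with coefficient $\hat\epsilon$. Lemma~\ref{lem:monotone} and Cauchy--Schwarz give $\P_G[|\hat\mu-\mu|]=\Op(r_\mu)$, and the lemma also gives $\P_G[\zeta\hat w]=\Op(n^{-1/2})$. Every nonzero difference $\mu^*-\hat\mu$ in the block has the sign of $\hat\epsilon$. Together with \eqref{eq:score}, this yields
\begin{equation}\label{eq:sign}
\begin{aligned}
\delta\,\P_G[B|\mu^*-\hat\mu|]
&\le\bigl|\P_G[B\hat w(\mu^*-\hat\mu)]\bigr|
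=\bigl|\P_G[B\hat w(Y-\hat\mu)]\bigr|\\
&\le\bigl|\P_G[\zeta\hat w]\bigr|+\delta^{-1}\P_G[|\hat\mu-\mu|]=\Op(r_\mu).
\end{aligned}
\end{equation}
By the triangle inequality and summation over blocks, $\P_n[B|\mu^*-\mu|]=\Op(r_\mu)$. Since $|\hat w-w|\le1/\delta$, the third term of \eqref{eq:remainder} is $\Op(r_\mu)$. Thus $\R_b=\Op(\min\{r_\pi,r_\mu\})$, and \eqref{eq:expansion} gives the bound in (i).

\emph{Part (ii).} For $q\in(0,1)$ and real $u$,
\[
\expit(\logit q+u)-q=\frac{q(1-q)(e^u-1)}{1-q+qe^u}.
\]
The denominator is at most $\max\{1,e^u\}$, so the absolute value of this difference is at least $q(1-q)(1-e^{-|u|})$. It is at most $|u|$, because $\expit$ is $1$-Lipschitz. Both bounds extend to $u=\pm\infty$. Taking $u=\hat\epsilon\hat w$ gives
\begin{equation}\label{eq:logistic}
\hat\mu(1-\hat\mu)\bigl(1-e^{-\delta|\hat\epsilon|}\bigr)\le|\mu^*-\hat\mu|\le|\hat\epsilon|/\delta\quad\text{on }\mathcal X',
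\end{equation}
while $\mu^*=\hat\mu$ elsewhere. The lower bound and \eqref{eq:sign} imply
\[
\bigl(1-e^{-\delta|\hat\epsilon|}\bigr)\,\P_G[B\hat\mu(1-\hat\mu)]=\Op(r_\mu).
\]
The second factor is at least $\P_G[B\mu(1-\mu)]-\P_G[|\hat\mu-\mu|]$. By \ref{a:pos} and \ref{a:noise}, $\E[B\mu(1-\mu)]>0$. So, by the law of large numbers and $r_\mu\to0$, this factor exceeds a positive constant with probability tending to one. It follows that $1-e^{-\delta|\hat\epsilon|}=\Op(r_\mu)=\op(1)$, and hence $\hat\epsilon=\Op(r_\mu)$. The upper bound in \eqref{eq:logistic} now gives $\|\mu_j^*-\mu\|=\Op(r_\mu)$ on every fold. By \eqref{eq:product} and \eqref{eq:expansion},
\[
\hat\psi-\psi=\P_n[\D]+\Op(r_\pi r_\mu).
\]

Finally, for $c_n=1$ or $c_n=n^{-1/4}$, an error that is $\op(c_n)$ is $\Op(r)$ for some rate $r=o(c_n)$. Consistency follows from the bound in (i). Asymptotic normality follows from the last display, the central limit theorem and Slutsky's lemma.
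\end{proof}

\end{document}
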